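# On Beating Exhaustive Search for the Conditional Minisum Approval Voting Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study winner determination under the Conditional Minisum Approval Voting Rule. The input is a profile $P$ on $m$ issues, each with at most $d$ alternatives, in which a voter conditions any one issue on at most $\Delta$ others. Amanatidis, Lampis, Markakis and Papasotiropoulos excluded running time $d^{(1-\epsilon)m}|P|^{O(1)}$ under the Strong Exponential Time Hypothesis, whose refutation has since been announced. We first show that such a running time is possible, for some fixed $\epsilon>0$, if and only if Max-SAT with unbounded clause width admits a fixed saving in the exponent. The hardness direction needs only binary issues.

Our main result is unconditional. Every election can be solved deterministically in time $d^{(1-c/\lambda^{13})m}|P|^{O(1)}$, where $\lambda=\min\{\Delta,\log_d|P|\}$ and $c>0$ is an absolute constant. This saving is inverse polynomial in $\Delta$, whereas the one that follows from recent hyperclique algorithms is inverse doubly exponential. Profiles of size polynomial in $m$ can be solved in time $d^{m-\Omega(m/\log^8 m)}$.

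## 1. Introduction

People who decide several matters together rarely judge them one at a time. Nora supports a new tram line, provided that it reaches the hospital. Omar would move his department's seminar to Friday, but only if it starts before noon and is streamed. Priya's view on enlarging a school depends on what happens to every other school in her district. The conditional approval ballots of Barrot and Lang [4] can record all three opinions. Their *Conditional Minisum Approval Voting Rule* (CMS) then picks an outcome with the fewest disagreements.

Barrot and Lang already showed that finding such an outcome is NP-hard. Markakis and Papasotiropoulos [11] studied approximation, strategic control and the role of treewidth, and Brill et al. [5] studied proportional rules for the same ballots. The work closest to ours is by Amanatidis et al. [3], who asked whether one can do substantially better than inspecting all $d^m$ outcomes. Their Theorem 1 states that an algorithm with running time $d^{(1-\epsilon)m}|P|^{O(1)}$ would refute the Strong Exponential Time Hypothesis (SETH).

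Two developments have reopened the question. First, preprints of October 2026 announced subexponential algorithms for $k$-SAT [7, 12], which would leave that theorem without content. Second, Alman et al. [1] and Fischer [8] beat exhaustive search for hypercliques of every fixed uniformity, and Chan et al. [6] did so for uniformity three. Through a standard reduction [9, 16], the bound of [1] solves CMS with fixed $\Delta$ in time $d^{(1-\epsilon_\Delta)m}|P|^{O(1)}$, where $\epsilon_\Delta=2^{-\Theta(2^\Delta)}$. For binary issues, a saving of this size vanishes once $\Delta$ is around $\log\log m$. It therefore says little about voters like Priya.

### 1.1. Our Contribution

In Section 3 we strengthen Theorem 1 of [3]. A fixed saving for CMS gives the same saving for Max-SAT with clauses of arbitrary width, and not only for $k$-SAT. This holds even for binary issues and one nontrivial statement per voter. We also prove the converse, so the assumption behind the lower bound cannot be weakened further. These reductions are elementary.

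Section 4 contains our main result, which needs no complexity assumption and no restriction on the ballots. With $\lambda=\min\{\Delta,\log_d|P|\}$, CMS can be solved within each of the bounds
$$d^{(1-c/\lambda^{8})m}\,2^{O(\lambda^5)}\,|P|^{O(1)}\qquad\text{and}\qquad d^{(1-c/\lambda^{13})m}\,|P|^{O(1)}.$$
The method also improves on the following results outside voting.

| Problem | Earlier bound | This work |
|---|---|---|
| Counting $(h+1)$-cliques in $h$-uniform hypergraphs on $N$ vertices, $h$ fixed | $N^{h+1-2^{-\Theta(2^h)}}$ [1] | $N^{h+1-\Omega(1/(h^6\log^4h))}$ |
| Max-SAT with $\nu$ variables and $\nu^t$ clauses, $t$ fixed | $2^{\nu-\nu^{1/O(t)}}$ [14] | $2^{\nu-\Omega(\nu/\log^8\nu)}$ |

From [1] we take the idea of writing the identity matrix as a matrix of low rank plus a combination of digit swaps; see also [8, 12]. In [1] each use of this decomposition removes one factor from a product, and the losses compound through an induction. Our decomposition swaps *almost all* digits, which lets us treat all factors in one pass. We obtain it by interpolating parity on the middle layers of the cube, a device used by Alman and Williams [2]. The remaining work consists of rectangular matrix products, for which Section 4.1 gives a complete construction and credits its sources. None of our proofs relies on the correctness of the 2026 preprints.

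## 2. Preliminaries

There are $n$ voters and $m$ issues $I_1,\dots,I_m$. Issue $I_j$ has a finite domain $D_j$ of alternatives, and $d=\max_j|D_j|$. An *outcome* selects an alternative for every issue, and a *partial outcome* does so for some of the issues. Logarithms are in base 2 unless indicated otherwise. All algorithms are deterministic and run on a random access machine.

### 2.1. Voting Format

Voter $i$ has a directed *dependency graph* on the issues, in which $N_i^-(I_j)$ is the set of in-neighbors of $I_j$. For each issue $I_j$ she lists *statements* $\{\mathrm{Pre}:A\}$. The *premise* $\mathrm{Pre}$ is a partial outcome on $N_i^-(I_j)$, and $A\subseteq D_j$. The largest in-degree in any voter's graph is $\Delta$.

A profile $P$ lists the domains and the statements explicitly, so its size satisfies $|P|\ge\max\{n,m,d\}$. We assume $d\ge2$ and $\Delta\ge1$, since all other instances are easy.

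### 2.2. Voting Rule

An outcome $x$ *satisfies* voter $i$ on $I_j$ if she has a statement $\{\mathrm{Pre}:A\}$ for $I_j$ such that $x$ extends $\mathrm{Pre}$ and $x_j\in A$. Let $\delta_i(x)$ be the number of issues on which she is not satisfied.

> **CMS**
>
> **Given:** A profile $P$.
>
> **Output:** An outcome $x$ that minimizes $\sum_i\delta_i(x)$.

Up to polynomial factors, this is equivalent to the version with a threshold used in [3].

A *term system* consists of issues with domains of size at most $d$ and a multiset of partial outcomes, called *terms*. The *width* of a term is the number of issues it assigns. The *score* of an outcome is the number of terms it extends. To solve the system is to find an outcome of maximum score.

**Observation 1.** *CMS amounts to solving a term system on $m$ issues with at most $|P|$ terms, each of width at most $\Delta+1$.*

Indeed, for each voter and issue, list the distinct combinations of a premise with an alternative approved under it. An outcome extends exactly one of these if the voter is satisfied on the issue, and none otherwise. Its score is therefore $nm-\sum_i\delta_i(x)$.

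## 3. Intractability Results

In this section we identify the exact assumption under which CMS has no fixed saving. We first remove long premises, by a variant of Schuler's branching for CNF-SAT [15].

**Lemma 1.** *Let $\sigma>0$, and let $k\ge1$ be an integer with $d^{\sigma k}\ge|P|$. Then CMS reduces to solving a list of term systems, each with at most $|P|$ terms of width at most $k$. Their numbers of issues $m_1,m_2,\dots$ satisfy*
$$\sum_i d^{\sigma m_i}\le(m+1)\,d^{\sigma m}.$$
*The reduction takes time $|P|^{O(1)}$ per system.*

*Proof.* We build a tree of partial outcomes, rooted at the empty one. At a node $y$, take the terms of Observation 1 that are consistent with $y$ and restrict them to the unassigned issues. The restricted terms of width at most $k$, including empty ones, form the system of $y$. Every wider restricted term gives a child of $y$, obtained by assigning its first $k$ issues as the term prescribes. We solve each system, combine its solution with $y$, and return the best outcome found.

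The score of a solution in the system of $y$ is at most the true score of the combined outcome. Now let $x^*$ be optimal. Starting at the root, move to the corresponding child whenever $x^*$ extends a restricted term of width more than $k$. This ends at a node that is consistent with $x^*$ and whose system accounts for the whole score of $x^*$. Hence the returned outcome is optimal.

At depth $i$ there are at most $|P|^i$ nodes, each with $m-ik$ issues. They contribute at most $|P|^id^{\sigma(m-ik)}\le d^{\sigma m}$ to the sum, and there are at most $m+1$ depths. ∎

In Max-SAT we are given a multiset $\phi$ of clauses of arbitrary width on $\nu$ variables, and we seek an assignment satisfying as many as possible. The announced algorithms for $k$-SAT are not known to give a fixed saving for this problem.

**Theorem 1.** *Let $0<\epsilon'<\epsilon<1$.*

*(a) If CMS on binary issues can be solved in time $2^{(1-\epsilon)m}|P|^{O(1)}$, then Max-SAT can be solved in time $2^{(1-\epsilon)\nu}|\phi|^{O(1)}$. This holds even if each voter casts a single statement on one issue and unconditionally approves everything else, and all dependencies follow a common order of the issues.*

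*(b) If Max-SAT can be solved in time $2^{(1-\epsilon)\nu}|\phi|^{O(1)}$, then CMS on arbitrary profiles can be solved in time $d^{(1-\epsilon')m}|P|^{O(1)}$.*

*Proof.* For (a), create one binary issue per variable. Discard empty clauses, tautologies and repeated literals. For a clause $l_1\vee\dots\vee l_k$, sorted by variable, create $k$ voters. The $i$-th voter approves the value that makes $l_i$ true, under the premise that $l_1,\dots,l_{i-1}$ are false. On every other issue she approves both values.

If the clause is true, exactly one of these voters is fully satisfied. If it is false, none is. Each of the others disagrees on exactly one issue. The total disagreement is thus the total length of the clauses minus the number of satisfied clauses.

For (b), put $\sigma=1-\epsilon'$ and fix an integer $\mu$ with $(1-\epsilon)(1+1/\mu)\le\sigma$. Apply Lemma 1 with $k=\lceil\sigma^{-1}\log_d|P|\rceil$, and consider a resulting system on $m'$ issues. Split these into groups of $\mu$ issues, the last possibly smaller. Encode a group of $\mu'$ issues by $\lceil\mu'\log d\rceil$ Boolean variables, using any surjection from their assignments onto the partial outcomes on the group. This uses $\nu\le(1+1/\mu)m'\log d+1$ variables.

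Whether a term is extended depends on at most $k(\mu\log d+1)=O(\log|P|)$ variables. For every assignment to these variables under which the term is not extended, add the clause that excludes exactly this assignment. The formula has size $|P|^{O(1)}$, and the number of falsified clauses equals the number of terms not extended. So the system can be solved in time $d^{\sigma m'}|P|^{O(1)}$, and Lemma 1 gives the claim. ∎

Since $k$-SAT is a special case of Max-SAT, part (a) contains Theorem 1 of [3].

## 4. Algorithmic Results

Theorem 1 leaves room for savings that shrink as the ballots become more complex. We now show that they need only shrink polynomially. We develop a routine for matrix products (Section 4.1), use it to evaluate sums of products (Section 4.2), and then return to elections (Section 4.3).

### 4.1. Multiplying Matrices in Batches

A $\rho\times\rho$ matrix can be applied to a long list of vectors at a cost of little more than $\rho$ per vector. This goes back to Lotti and Romani [10], but we need a much better bound on the length of the list, together with an effective construction.

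Step 3 below packs forward and transposed polynomial products into one product, and uses extra variables to separate blocks that share an input. We recall both ideas from OpenAI's proof that the matrix multiplication exponent is at most $9/4$ [13]. Rectangular versions of that result have also appeared (see the references in [8]), and we claim no novelty for the exponent in the lemma.

**Lemma 2.** *There is an absolute integer constant $C\ge1$ with the following property. Let $b\ge2$, $\rho\ge1$, $M$ and $N$ be integers with*
$$\min\{\log M,\log N\}\ \ge\ Cb\log b\,(\log\rho+b\log b).$$
*Then $M$ independent products of a $\rho\times\rho$ matrix by a $\rho\times N$ matrix, with $\beta$-bit integer entries, can be computed in time*
$$MN\rho^{1+C/b}\cdot2^{O(b^2\log^2b)}\,(\beta+\log MN)^{O(1)}.$$

*Proof.* Put
$$t=4b^2\lceil\log b\rceil,\qquad \Lambda=(1+1/b)^t,\qquad R=\lfloor\Lambda/8\rfloor,\qquad n_0=\lceil b^t/2\rceil.$$
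Since $\Lambda\ge2^{t/b}\ge b^{4b}$, we have $R\ge\Lambda/16\ge b^b$.

*Step 1: independent products of polynomials.* We construct rational polynomials $x_1,\dots,x_R$ and $y_1,\dots,y_{n_0}$ in $T=(T_1,\dots,T_t)$. Each $x_i$ will be multilinear, each $y_\alpha$ will have individual degrees below $b$, and the products $x_iy_\alpha$ will be linearly independent.

Let $\Omega=\{0,\dots,b\}^t$. The *box* of $\xi\in\Omega$ consists of the $b^t$ points that differ from $\xi$ in every coordinate. A fixed point lies in the box of a uniformly random $\xi$ with probability $1/\Lambda$. Choose $2R$ boxes in turn, each minimizing the sum of its intersection sizes with the earlier ones. By averaging, the intersection sizes summed over ordered pairs of different indices total at most $4R^2b^t/\Lambda\le Rb^t/2$.

Hence fewer than $R$ of the boxes share more than half of their points with other boxes. Keep $R$ of the rest, given by $\xi^1,\dots,\xi^R$. The $i$-th kept box has a subset $\Omega_i$ of at least $n_0$ points that lie in no other kept box. The polynomial $x_i=\prod_l(T_l-\xi^i_l)$ is nonzero throughout $\Omega_i$ and vanishes on $\Omega_j$ for $j\ne i$.

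Polynomials of individual degrees below $b$ interpolate arbitrary values on a box, and hence on $\Omega_i$. We choose $y_1,\dots,y_{n_0}$ one at a time, keeping their restrictions to each $\Omega_i$ linearly independent. Each choice must avoid $R$ proper subspaces. A proper subspace contains fewer than $b^t$ of the coefficient vectors $(1,\tau,\dots,\tau^{b^t-1})$, so some $\tau\in\{1,\dots,Rb^t\}$ works. Evaluating a linear relation among the $x_iy_\alpha$ on each $\Omega_i$ now shows that the relation is trivial.

*Step 2: one matrix product.* For polynomials of individual degrees at most $b$, let $\langle f,f'\rangle$ be the coefficient of $\prod_lT_l^b$ in $ff'$. This pairing is nondegenerate. So there are polynomials $z_{i,\alpha}$ of individual degrees at most $b$ such that $\langle x_{i'}y_{\alpha'},z_{i,\alpha}\rangle$ is $1$ if $(i,\alpha)=(i',\alpha')$ and $0$ otherwise.

Let $T'$ be a second tuple of $t$ variables. Encode an $R\times R$ matrix $A$ and an $R\times n_0^2$ matrix $V$ as
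$$\widehat A=\sum_{i,j}A_{ij}\,x_i(T)\,x_j(T'),\qquad \widehat V=\sum_{j,\alpha,\gamma}V_{j,(\alpha,\gamma)}\,y_\alpha(T)\,z_{j,\gamma}(T').$$
By duality, $(AV)_{i,(\alpha,\gamma)}$ is the coefficient of $\prod_l(T_lT'_l)^b$ in $\widehat A\,\widehat V\,z_{i,\alpha}(T)\,y_\gamma(T')$. Thus $AV$ is a linear function of those coefficients of $\widehat A\widehat V$ whose $T$-exponents lie in $[0,b]$ and whose $T'$-exponents lie in $[1,b]$.

From now on, let $\widehat V$ include an extra factor $\prod_l(T'_l)^b$. The ranges of exponents become the following.

| | Variables $T$ | Variables $T'$ |
|---|---|---|
| Exponents in $\widehat V$ | $[0,b-1]$ | $[b,2b]$ |
| Exponents read from $\widehat A\widehat V$ | $[0,b]$ | $[b+1,2b]$ |

Since $\widehat A$ is multilinear, reducing all exponents modulo $2b+1$ does not change the coefficients that are read.

*Step 3: many matrix products.* Take $2t$ variables, with exponents modulo $2b+1$. Each vector $h\in\{0,1\}^{2t}$ of weight $t$ splits them into a tuple $T$, where $h_l=0$, and a tuple $T'$, where $h_l=1$. There are $M_0=\binom{2t}{t}$ such vectors.

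Let $B=(2b+1)^2$, and take further variables $U_1,\dots,U_{2t}$ with exponents modulo $B$. Define
$$E_h=\{u\in\{0,\dots,B-2\}^{2t}: h\cdot u=c_0\},$$
where the dot product is over the integers. By symmetry $|E_h|$ does not depend on $h$, and we choose $c_0$ so that $|E_h|\ge(B-1)^{2t}/(tB)$.

Suppose we are given a matrix $A_h$ for each $h$, and a matrix $V_{h,u}$ for each $h$ and each $u\in E_h$. Encode them as in Step 2, using the split $h$, and form the single product
$$\Big(\sum_{g}\widehat A_g\,U^{g}\Big)\Big(\sum_{h'}\sum_{u\in E_{h'}}\widehat V_{h',u}\,U^{u-h'}\Big),$$
where $g$ and $h'$ range over the vectors of weight $t$. Fix $h$ and $v\in E_h$. Within the coefficient of $U^v$, read the monomials that Step 2 prescribes for the split $h$. We claim that only $(g,h',u)=(h,h,v)$ contributes.

If $h'\ne h$, some coordinate has $h'_l=0$ and $h_l=1$. The exponent produced there lies in $[0,b]$, while we read $[b+1,2b]$. So $h'=h$. Next, $u+g-h\equiv v\pmod B$. All entries of $u+g-h-v$ have absolute value below $B$, so equality holds over the integers. Taking the dot product with $h$ gives $h\cdot g=t$. Therefore $g=h$ and $u=v$, as claimed.

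We thus recover every $A_hV_{h,v}$. These are $M_0$ products of an $R\times R$ matrix by an $R\times N_0$ matrix, where $N_0=n_0^2|E_h|$.

The single product takes place in the group algebra of $\mathbb Z_{2b+1}^{2t}\times\mathbb Z_B^{2t}$. The Fourier transform reduces it to $B^{3t}$ products in the $B$-th cyclotomic field, each costing at most $B^2$ rational products. This gives a bilinear algorithm over $\mathbb Q$ with at most $S=B^{3t+2}$ multiplications. Using $4b(b+1)=B-1$, we get
$$M_0N_0R\ \ge\ \frac{4^t}{2t+1}\cdot\frac{b^{2t}}4\cdot\frac{(B-1)^{2t}}{tB}\cdot\frac{(1+1/b)^t}{16}\ =\ \frac{(B-1)^{3t}}{64\,t(2t+1)B}.$$
Since $t/(B-1)=O(\log b)$, it follows that
$$S\le b^{O(1)}M_0N_0R\qquad\text{and}\qquad\log S=O(b^2\log^2b).\tag{1}$$
The construction consists of greedy choices and linear algebra, and takes time $S^{O(1)}$.

*Step 4: arbitrary sizes.* Let $q\ge1$ be the least integer with $R^q\ge\rho$. Then $R^q\le R\rho$ and $q\le1+\log\rho/(b\log b)$. The $q$-th tensor power of the bilinear algorithm computes $M_0^q$ products of an $R^q\times R^q$ matrix by an $R^q\times N_0^q$ matrix. Its three linear maps are Kronecker powers of matrices with at most $S$ rows and columns. Applying them one factor at a time, as in Yates's algorithm, takes $O(qS^{q+1})$ operations.

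For large enough $C$, the hypothesis gives $M,N\ge S^q\ge\max\{M_0^q,N_0^q\}$. After padding with zeros, $4MN/(M_0N_0)^q$ calls therefore suffice. By (1), the total number of operations is at most
$$MN\cdot S\cdot R^q\,b^{O(q)}\ \le\ MN\rho^{1+O(1/b)}\,2^{O(b^2\log^2b)}.$$
We clear denominators in the three maps and divide at the end. All numbers then have $O(\beta)+qS^{O(1)}$ bits, which gives the stated time. ∎

### 4.2. Summing Products of Many Factors

Let $r=2^\ell$ with $\ell\ge1$. We identify $\{0,\dots,r-1\}$ with $\mathbb F_2^\ell$ and write $\oplus$ for its addition. The next lemma is our decomposition of the identity.

**Lemma 3.** *Let $g\ge2$ be an integer, and put $w=16r^2g$, $G=(\mathbb F_2^\ell)^w$ and $\rho=|G|/4^g$. For every nonzero $\sigma\in\mathbb F_2^\ell$, the identity matrix indexed by $G$ can be written as*
$$\mathrm{Id}=XY+H,$$
*where $X$ has $\rho$ columns and $Y$ has $\rho$ rows. Moreover, $H(a,a')\ne0$ only if $a_i\oplus a'_i=\sigma$ for all but at most $w/(2r)$ indices $i$.*

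*The matrices $X$, $|G|Y$ and $|G|H$ have integer entries of $(w\ell)^{O(1)}$ bits, and can be computed in time $|G|^3(w\ell)^{O(1)}$.*

*Proof.* Let $\tau_i$ be the permutation matrix that adds $\sigma$ to the $i$-th coordinate. The $\tau_i$ are commuting involutions. Put
$$\tau=\tau_1\cdots\tau_w,\qquad J=\sum_{i=1}^w\frac{\mathrm{Id}-\tau_i}{2},\qquad\theta=4rg.$$
Let $\psi$ be the polynomial of degree at most $2\theta$ with $\psi(s)=(-1)^s$ for all integers $s$ such that $|s-w/2|\le\theta$. Define $H=\tau\,\psi(J)$.

The matrix $\psi(J)$ is a linear combination of products of at most $2\theta$ of the $\tau_i$. So $H$ is a linear combination of products of at least $w-2\theta$ distinct $\tau_i$. Since $2\theta=w/(2r)$, it has the required support.

The characters of $G$ form a common orthogonal eigenbasis of the $\tau_i$. Suppose that exactly $s$ of the $\tau_i$ have eigenvalue $-1$ on a given character. Then $\mathrm{Id}-H$ has eigenvalue $1-(-1)^s\psi(s)$ on it, which is zero when $|s-w/2|\le\theta$. For a uniformly random character, $s$ is binomial with parameters $w$ and $1/2$. By Hoeffding's inequality, the fraction of nonzero eigenvalues is at most
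$$2e^{-2\theta^2/w}=2e^{-2g}\le4^{-g}.$$

Let the columns of $X$ be the characters with nonzero eigenvalue. Let the rows of $Y$ be the same characters, each multiplied by its eigenvalue and divided by $|G|$. Pad both matrices with zeros. The polynomial $\psi$ is integer-valued, because it takes integer values at $2\theta+1$ consecutive integers. By Lagrange's formula, its values on $\{0,\dots,w\}$ have $O(w\log w)$ bits. The remaining claims follow. ∎

We use the lemma to sum a product in which every factor ignores a different argument. Between consecutive factors, either the computation passes through the low-rank part, or $H$ makes the two factors ignore nearly the same digits. In the second case, a whole run of factors becomes one matrix that serves many vectors.

**Theorem 2.** *Let $r=2^\ell\ge2$ and $k\ge1$. Let $f_0,\dots,f_{r-1}$ be functions of $x=(x_0,\dots,x_{r-1})\in(\{0,1\}^k)^r$. Suppose that $f_j$ does not depend on $x_j$ and is given as a table of $2^{(r-1)k}$ integers of $\beta$ bits. Then $\sum_x\prod_jf_j(x)$ can be computed in time*
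$$2^{\,rk-\Omega(k/(r^6\ell^4))+O(r^4\ell^4)}\,(\beta+k)^{O(1)},$$
*where all implied constants are absolute.*

*Proof.* With $C$ as in Lemma 2, set
$$b=32Cr^2\ell,\qquad\kappa=\big\lceil Cb\log b\,(512r^2\ell^2+b\log b)\big\rceil=\Theta(r^4\ell^4),$$
$$p=\Big\lfloor\frac{k}{512r^2\ell(\kappa+\ell)}\Big\rfloor,\qquad g=32\ell p,\qquad w=16r^2g.$$
If $p=0$, then $k=O(r^6\ell^5)$ and direct summation meets the bound. So assume $p\ge1$, and let $G$ and $\rho$ be as in Lemma 3. Since $\log|G|=w\ell=512r^2\ell^2p$, we have
$$w(\kappa+\ell)\le k,\qquad\kappa p\ge Cb\log b\,(\log|G|+b\log b),\qquad|G|^{C/b}=2^{g/2}.\tag{2}$$

*Relabelling the digits.* In each $x_j$ reserve $w$ digits $x_{1,j},\dots,x_{w,j}$ of $\kappa$ bits each. Reserve $w\ell$ further bits of $x_0$ and read them as an element $a\in G$. There is room for this by (2). We enumerate all unreserved bits, and regard them as fixed from now on.

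Let $\mathcal U$ be the set of all arrays $u=(u_{i,j})$ of $wr$ digits. For each $a$, the substitution
$$x_{i,j}=u_{i,\,j\oplus a_i}$$
is a bijection. Let $F_j(u)$ be the diagonal matrix, indexed by $G$, whose entry at $a$ is the value of $f_j$ after this substitution. The sum we need is
$$\sum_{u\in\mathcal U}\mathbf 1^{\mathsf T}F_{r-1}(u)\cdots F_0(u)\,\mathbf 1,$$
and the hypothesis on $f_j$ gives the following property:

(∗) *The entry of $F_j(u)$ at $a$ does not depend on the digits $u_{i,\,j\oplus a_i}$, for $1\le i\le w$.*

*A recurrence on short vectors.* For $1\le j<r$, apply Lemma 3 with $\sigma=j\oplus(j-1)$ to obtain $\mathrm{Id}=X_jY_j+H_j$. Let $X_0$ be the $|G|\times\rho$ matrix whose first column is $\mathbf 1$ and whose other columns are zero, and let $Y_r=X_0^{\mathsf T}$. Let $v_0(u)$ be the first unit vector of $\mathbb Q^\rho$. For $1\le j\le r$ define
$$z_j(u)=F_{j-1}(u)\cdots F_0(u)\mathbf 1,\qquad v_j(u)=Y_jz_j(u)\in\mathbb Q^\rho.$$
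The summand for $u$ is the first entry of $v_r(u)$. We will compute only the short vectors $v_j(u)$.

We have $z_1=F_0X_0v_0$, and $z_{j+1}=F_jX_jv_j+F_jH_jz_j$ for $1\le j<r$. Induction on $j$ gives $z_j=\sum_{j'<j}E_{j,j'}X_{j'}v_{j'}$, where
$$E_{j,j'}=F_{j-1}H_{j-1}F_{j-2}\cdots H_{j'+1}F_{j'}$$
and, in particular, $E_{j'+1,j'}=F_{j'}$. Hence
$$v_j(u)=\sum_{j'=0}^{j-1}Y_j\,E_{j,j'}(u)\,X_{j'}\,v_{j'}(u).\tag{3}$$

*Digits that a whole run ignores.* Expand $E_{j,j'}(u)$ as a sum over *walks*. A walk is a sequence $(a^{j'},\dots,a^{j-1})$ in $G$ with $H_s(a^s,a^{s-1})\ne0$ for all $j'<s<j$. It contributes
$$\prod_{j'<s<j}H_s(a^s,a^{s-1})\prod_{j'\le s<j}F_s(u)(a^s,a^s)$$
to the entry $(a^{j-1},a^{j'})$.

By Lemma 3, each step of a walk satisfies $s\oplus a^s_i=(s-1)\oplus a^{s-1}_i$ for all but at most $w/(2r)$ indices $i$. There are fewer than $r$ steps. So for at least $w/2\ge p$ indices $i$, the position $(i,\,s\oplus a_i^s)$ stays the same throughout the walk. By (∗), the contribution of the walk does not depend on the digits of $u$ at these positions.

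Label each walk with the set $K$ of its first $p$ such positions. The label does not depend on $u$. Grouping the walks by label gives
$$Y_jE_{j,j'}(u)X_{j'}=\sum_KA_{j,j',K}(u),$$
where $A_{j,j',K}(u)$ is a $\rho\times\rho$ matrix that does not depend on the digits in $K$. The number of labels is at most
$$\binom{wr}{p}\le\Big(\frac{e\,wr}{p}\Big)^p=(512\,e\,r^3\ell)^p\le2^{16\ell p}=2^{g/2}.$$

*Running time.* In this paragraph and the next we omit factors $2^{O(r^4\ell^4)}(\beta+k)^{O(1)}$. We evaluate (3) for $j=1,\dots,r$ in turn, for all $u$ together. Fix $j$, $j'$ and $K$. There are $N=2^{\kappa p}$ settings of the digits in $K$, and $M=|\mathcal U|/N\ge N$ settings of the other digits. For each of the latter, we compute $A_{j,j',K}$ in time $|G|^{r+3}$ by listing the walks and multiplying by $Y_j$ and $X_{j'}$. Since $b\ge r+3$, (2) gives $N\ge|G|^{r+3}$. All $M$ matrices are therefore built in time $|\mathcal U|$.

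Each of these matrices must be applied to $N$ vectors $v_{j'}(u)$. The matrices and vectors become integral when multiplied by $|G|^r$, and their entries have $(r+k+\beta)^{O(1)}$ bits. By (2), Lemma 2 applies, and it takes time
$$|\mathcal U|\,\rho^{1+C/b}\le|\mathcal U|\,|G|\,2^{-3g/2}.$$
This also covers building the matrices and adding up the results. There are at most $r^22^{g/2}$ triples $(j,j',K)$, so the total is $|\mathcal U|\,|G|\,2^{-g}$. Over all settings of the unreserved bits, it is $2^{rk-g}$.

Finally,
$$g\ \ge\ \frac{k}{16r^2(\kappa+\ell)}-32\ell\ =\ \Omega\Big(\frac{k}{r^6\ell^4}\Big)-O(\ell),$$
which proves the theorem. ∎

### 4.3. Determining the Winner

It remains to group the issues so that every term misses a group, following [9, 16]. Recall that $\lambda=\min\{\Delta,\log_d|P|\}\ge1$.

**Theorem 3.** *There is an absolute constant $c>0$ such that CMS, on arbitrary profiles, can be solved*

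*(a) in time $d^{(1-c/\lambda^8)m}\,2^{O(\lambda^5)}\,|P|^{O(1)}$, and*

*(b) in time $d^{(1-c/\lambda^{13})m}\,|P|^{O(1)}$.*

*Proof.* Let $c\le1/6$ be sufficiently small, and put $\sigma=1-c/\lambda^8$. We first show that a system on $m'\le m$ issues, with at most $|P|$ terms of width at most $3\lambda$, can be solved in time
$$d^{\sigma m'}\,2^{O(\lambda^5)}\,|P|^{O(1)}.\tag{4}$$

Let $r$ be the least power of two exceeding $3\lambda$, so $r\le6\lambda$. If $m'<r$, then $d^{m'}\le d\cdot d^{\sigma m'}$ and exhaustive search suffices. Otherwise, form $r$ groups of $\mu=\lfloor m'/r\rfloor\ge m'/(2r)$ issues, and enumerate the alternatives of the remaining issues. Encode each group by $k=\lceil\mu\log d\rceil$ bits, through a surjection onto its partial outcomes.

Every term misses some group, and we assign it to one such group. Let $s_j(x)$ count the terms assigned to group $j$ that are extended by the outcome encoded by $x$. Then $f_j=2^{(rk+1)s_j}$ does not depend on $x_j$. Its entries have $|P|^{O(1)}$ bits, and its table can be built in time $2^{(r-1)k}|P|^{O(1)}$. Theorem 2 computes
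$$Z=\sum_x2^{(rk+1)\,\mathrm{score}(x)}.$$
This sum has $2^{rk}$ summands, so the maximum score is $\lfloor\log Z/(rk+1)\rfloor$.

We have $d^{m'-r\mu}2^{rk}\le2^rd^{m'}$ and $k\ge m'\log d/(2r)$. The total time is therefore
$$d^{m'}\cdot2^{-\Omega(m'\log d/(r^7\log^4r))+O(r^4\log^4r)}\,|P|^{O(1)}.$$
Since $\log^4r=O(r)$, this is within (4). To find an optimal outcome, restrict the domains one at a time to a single alternative that preserves the optimum. This takes at most $m'd$ further runs, and proves (4).

If $\lambda=\Delta$, the system of Observation 1 has width at most $2\lambda$, and (a) follows from (4). Otherwise $\lambda=\log_d|P|$. Since $\sigma\ge1/2$, Lemma 1 applies with width $\lceil2\lambda\rceil\le3\lambda$. Summing (4) over the resulting systems gives (a).

For (b), write the overhead in (a) as $2^{C'\lambda^5}$. If $m\log d\ge2C'\lambda^{13}/c$, the overhead consumes at most half of the saving. Otherwise $d^{m/\lambda^{13}}=O(1)$, and exhaustive search meets the bound. Halving $c$ completes the proof. ∎

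We close the section with the consequences announced in the introduction.

**Corollary 1.** *Let $t\ge1$ and $h\ge2$ be fixed.*

*(a) CMS on profiles of size at most $m^t$ can be solved in time $d^{m-\Omega(m/\log^8m)}$.*

*(b) Max-SAT with at most $\nu^t$ clauses can be solved in time $2^{\nu-\Omega(\nu/\log^8\nu)}$.*

*(c) The $(h+1)$-cliques of an $h$-uniform hypergraph on $N$ vertices can be counted in time $O(N^{h+1-c'/(h^6\log^4h)})$, where $c'>0$ is an absolute constant.*

*Proof.* Part (a) is Theorem 3(a) with $\lambda=O(\log m)$. Part (b) follows through the reduction in Theorem 1(a).

For (c), add isolated vertices so that vertices are strings of $2k$ bits, where $k=\lceil(\log N)/2\rceil$. The number of ordered cliques is a sum, over $(h+1)$-tuples of vertices, of a product of $h+1$ edge indicators. Each indicator ignores a different vertex of the tuple. Let $r$ be the power of two with $h+1\le r<2(h+1)$. Split each vertex into two halves, select $r$ halves including at least one from every vertex, and enumerate the others. Assign each indicator to a selected half of the vertex it ignores, and assign the constant $1$ to the remaining selected halves. Theorem 2 now applies. ∎

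## 5. Conclusions and Future Work

We have shown that exhaustive search for CMS can be beaten with a saving that is inverse polynomial in $\min\{\Delta,\log_d|P|\}$. We have not settled whether a fixed saving is possible on all profiles. By Theorem 1, that question is equivalent to the same question for Max-SAT with unbounded clause width.

Our algorithm uses exponential space and very large constants, so it is not meant for real elections. Natural next steps are to bring the saving closer to $1/\Delta$, to achieve it in polynomial space, and to find comparable algorithms for egalitarian and proportional rules on conditional ballots.
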